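# Second-Order Mean Squared Error of Variance-Benchmarked Predictors in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small area predictions are often adjusted so that their weighted means and their dispersion reach prescribed values. For a normal linear mixed model with $N$ observations, Kubokawa (2012) approximated the mean squared error (MSE) of the adjusted predictor when the added dispersion is $N^{-r}$ times the posterior one. For the full constraint, $r=0$, he obtained only the first-order term. We give an explicit second-order approximation for every $r\ge0$. If the model matrices have bounded absolute row and column sums and the underlying independent errors have bounded moments of all orders, normality is not needed and the remainder is $O(N^{-2})$. The change in MSE due to the variance constraint is then obtained with remainder $O(N^{-2-r})$. Under normality, bounded spectral norms suffice, with exponent $3/2$ in place of $2$. In both settings the variance components must be interior and identified, and the dispersion of the predictor must not degenerate. The numbers of regressors and benchmarks may be proportional to $N$. We deduce sharp thresholds in $r$ and show that the constraint can reduce the MSE.

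*Key words and phrases:* Benchmarking, constrained Bayes, cumulant, linear mixed model, mean squared error, non-normality, second-order approximation, small area estimation.

## 1 Introduction

The empirical best linear unbiased predictor (EBLUP) has been a standard tool of small area estimation since Fay and Herriot (1979). Its MSE was approximated to second order by Prasad and Rao (1990) and Das, Jiang and Rao (2004). Non-normal area level models were treated by Lahiri and Rao (1995) and Chen, Lahiri and Rao (2025).

EBLUPs need not add up to the direct estimates for larger regions, and they tend to be less dispersed than the quantities they predict. Louis (1984) and Ghosh (1992) introduced constrained Bayes estimators to restore the dispersion, and Datta, Ghosh, Steorts and Maples (2011) extended them to general benchmarks. Ghosh, Kim and Kim (2004) studied the asymptotic MSE of constrained James–Stein estimators in the balanced normal model. Steorts and Ghosh (2013) found the second-order MSE under one mean constraint in the normal Fay–Herriot model.

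The closest work is Kubokawa (2012, 2013), which treats the general normal linear mixed model with boundedly many regressors and mean constraints. With the added dispersion scaled by $N^{-r}$, it approximates the MSE with remainder $O(N^{-3/2})$ for $r=1/2$ and $r=1$. For $r=0$, the constraint of Louis and Ghosh, the remainder is $O(N^{-1/2})$ and the second-order term is left open. Kubokawa, Hasukawa and Takahashi (2014) studied related questions in other parametric mixed models.

In this paper we find the missing term, as part of one expansion valid for all $r\ge0$. Under row and column sum conditions and moment conditions, it needs no normality and has remainder $O(N^{-2})$. It gives the cost of the variance constraint with the smaller remainder $O(N^{-2-r})$. This makes the cost visible at $r=1$, where it lies inside the earlier remainder. Under normality we also cover dense designs, using spectral conditions, with remainders larger by a factor $N^{1/2}$. Neither version requires the number of regressors or benchmarks to be bounded.

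Our assumptions and Kubokawa's are not nested. He postulates a stochastic expansion of the variance estimator and allows an unspecified mean target. We derive the expansion for quadratic estimating equations, and use a family of targets that contains both of his examples.

Section 2 defines the predictor. Section 3 gives the main theorem, thresholds in $r$, and an MSE estimator. Section 4 treats the Fay–Herriot model, and Section 5 concludes. The precise assumptions and the proofs are in the appendix.

## 2 Benchmarking EBLUP

### 2.1 Linear mixed model and variance estimation

Let
$$y=X\beta+Zv+\epsilon,\qquad \theta=X\beta+Zv,\qquad \mu=c'\theta,$$
where $X$ is $N\times p$ of rank $p$ and $\mu$ is to be predicted. We suppose that
$$Zv=\Gamma_vz,\qquad \epsilon=\Gamma_\epsilon z,\qquad \Gamma_v\Gamma_\epsilon'=0,$$
and put $\Gamma=\Gamma_v+\Gamma_\epsilon$. The components $z_i$ of $z$ are independent, with mean $0$, variance $1$, and third and fourth cumulants $\lambda_{3i},\lambda_{4i}$. The matrices $G=\mathrm{Cov}(Zv)$, $R=\mathrm{Cov}(\epsilon)$ and $\Sigma=G+R$ are known functions of a parameter $\psi$ in a compact box $\Psi\subset\mathbb R^q$.

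We write $t$ for a working value of $\psi$. Expectations are always taken under the true parameters. Put
$$\Lambda=X(X'\Sigma^{-1}X)^{-1}X',\qquad \Pi=\Sigma^{-1}-\Sigma^{-1}\Lambda\Sigma^{-1},\qquad \Theta=I-R\Pi,$$
each a function of $t$. The EBLUP of $\theta$ is $\hat\theta^{EB}=\Theta(\hat\psi)y$.

To estimate $\psi$, let $g=(g_1,\dots,g_q)'$ with
$$g_j(t)=N^{-1}\{y'A_j(t)y-\mathrm{tr}[A_j(t)\Sigma(t)]+f_j(t)\}.\tag{2.1}$$
Here $A_j(t)$ and $f_j(t)$ are nonrandom, $A_j(t)$ is symmetric, and $A_j(t)X=0$. The estimator $\hat\psi$ is any $\Psi$-valued statistic that solves $g(t)=0$ whenever a solution exists in $\Psi$.

With $f_j=0$, these are the equations of Kubokawa, Sugasawa, Tamae and Chaudhuri (2021). They include restricted maximum likelihood (REML), for which $A_j=\Pi(\partial\Sigma/\partial t_j)\Pi$, and the Prasad–Rao and Fay–Herriot methods. The term $f_j$ admits maximum likelihood when $p$ is bounded.

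### 2.2 Constraints and the benchmarked EBLUP

Let $\Omega$ be a known positive definite matrix, and let $W$ be a known $N\times L$ matrix of rank $L$. Put
$$H=W(W'\Omega W)^{-1}W'\Omega,\qquad K=I-H,\qquad P=\Omega K=K'\Omega K.$$
For $\kappa\in[0,1]$, a fixed $r\ge0$ and a known function $\eta\ge0$, the constraints on $\hat\theta$ are
$$\text{(C1)}\quad W'\Omega\hat\theta=W'\Omega\{\kappa y+(1-\kappa)\hat\theta^{EB}\},$$
$$\text{(C2)}\quad \hat\theta'P\hat\theta=(\hat\theta^{EB})'P\hat\theta^{EB}+N^{1-r}\eta(\hat\psi).$$
The values $\kappa=0$ and $\kappa=1$ give the mean targets in Examples 3.1 and 3.2 of Kubokawa (2012). His posterior variance constraint corresponds to
$$\eta(t)=N^{-1}\mathrm{tr}[P\{R(t)-R(t)\Sigma(t)^{-1}R(t)\}].\tag{2.2}$$

Define
$$\tau(t)=N^{-1}y'\Theta(t)'P\Theta(t)y,\qquad \delta(x,t)=\{1+N^{-r}\eta(t)/x\}^{1/2}-1,$$
and let $\hat\zeta=(\tau(\hat\psi),\hat\psi)$. The constrained EBLUP of Kubokawa (2012, (2.16)) is
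$$\hat\mu^{CEB}=\hat\mu^M+\delta(\hat\zeta)\,c'K\hat\theta^{EB},\qquad \hat\mu^M=c'\hat\theta^{EB}+\kappa c'H(y-\hat\theta^{EB}).$$
We set $\delta(\hat\zeta)=0$ if $\tau(\hat\psi)=0$. The predictor $\hat\mu^M$ uses (C1) only, and it is the EBLUP when $\kappa=0$. The *cost of the variance constraint* is
$$\Delta_r=MSE(\hat\mu^{CEB})-MSE(\hat\mu^M).$$

## 3 Approximation and Estimation of MSE

### 3.1 Approximation of MSE

We treat the random dispersion $\tau(\hat\psi)$ as one more estimated parameter. Put
$$e(t)=c'\epsilon-c'(I-\kappa H)R(t)\Pi(t)y,\qquad w(t)=c'K\Theta(t)y,$$
$$F(x,t)=e(t)+\delta(x,t)w(t).$$
Then $\hat\mu^M-\mu=e(\hat\psi)$ and $\hat\mu^{CEB}-\mu=F(\hat\zeta)$.

Let $\nu=E\tau(\psi)$ and $\zeta=(\nu,\psi)$. A function written without arguments is evaluated at $\zeta$. A subscript $(j)$ denotes differentiation in $t_j$ for $j\ge1$, and in $x$ for $j=0$. The identities $\Pi X=0$ and $\Pi\Sigma\Pi=\Pi$ give
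$$\begin{aligned}
\nu&=N^{-1}\{\beta'X'PX\beta+\mathrm{tr}[P(\Lambda+G\Pi G)]\},\\
M:=Ee^2&=c'(R-R\Pi R)c+\kappa^2c'HR\Pi RH'c,\\
B:=Ew^2&=(c'KX\beta)^2+c'K(\Lambda+G\Pi G)K'c,\\
C:=E[ew]&=c'R\Sigma^{-1}\Lambda K'c+\kappa c'HR\Pi GK'c.
\end{aligned}\tag{3.1}$$

Let $J=-E[\partial g/\partial t']$. The linear part of $\hat\zeta-\zeta$ is $S=(S_0,\dots,S_q)'$, where
$$(S_1,\dots,S_q)'=J^{-1}(g-Eg),\qquad S_0=\tau-\nu+\sum_{j\ge1}(E\tau_{(j)})S_j.$$
Put $V_{jk}=\mathrm{Cov}(S_j,S_k)$. The second-order bias of $\hat\zeta$ is given by
$$(b_1,\dots,b_q)'=J^{-1}\Big\{Eg+\sum_{j\ge1}\mathrm{Cov}(g_{(j)},S_j)+\frac12\sum_{j,k\ge1}V_{jk}Eg_{(jk)}\Big\},$$
$$b_0=\sum_{j\ge1}\{b_jE\tau_{(j)}+\mathrm{Cov}(\tau_{(j)},S_j)\}+\frac12\sum_{j,k\ge1}V_{jk}E\tau_{(jk)}.$$
Finally, define
$$\begin{aligned}
\mathcal D(F)={}&2\sum_{j=0}^q\{b_jE[FF_{(j)}]+\mathrm{Cov}(FF_{(j)},S_j)\}
+\sum_{j,k=0}^qV_{jk}E[F_{(j)}F_{(k)}+FF_{(jk)}]\\
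&+2\{\mathrm{Cov}(F_{(0)},S_0)^2+\mathrm{Cov}(F,S_0)\,\mathrm{Cov}(F_{(00)},S_0)\},
\end{aligned}\tag{3.2}$$
and define $\mathcal D(e)$ by replacing $F$ with $e$.

Conditions (A1)–(A4) of Appendix A.1 have two versions. **Setting I** allows non-normal $z$ and bounds absolute row and column sums. **Setting II** takes $z$ normal and bounds spectral norms.

**Theorem 3.1** *Assume (A1)–(A4). Let $\rho_N=N^{-2}$ in Setting I and $\rho_N=N^{-3/2}$ in Setting II. Then, for every fixed $r\ge0$,*
$$MSE(\hat\mu^{CEB})=M+2\delta C+\delta^2B+\mathcal D(F)+O(\rho_N),\tag{3.3}$$
$$\Delta_r=2\delta C+\delta^2B+\mathcal D(F)-\mathcal D(e)+O(N^{-r}\rho_N).\tag{3.4}$$
*In Setting I, moreover, $\mathcal D(F)=O(N^{-1})$ and $\mathcal D(F)-\mathcal D(e)=O(N^{-1-r})$, and the second line of (3.2) may be omitted.*

Every term in (3.2) has a closed form. Each random variable involved is of one of the types
$$\xi=\alpha+u'z,\qquad T=ET+N^{-1}(\ell'z+z'Az-\mathrm{tr}A),\quad A=A'.\tag{3.5}$$
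The coefficients are as follows. Those of the derivatives are obtained by differentiating in $t$.

| Variable | Coefficients |
|---|---|
| $e(t)$ | $\alpha=0$, $\ u=\Gamma_\epsilon'c-\Gamma'\Pi(t)R(t)(I-\kappa H)'c$ |
| $w(t)$ | $\alpha=c'KX\beta$, $\ u=\Gamma'\Theta(t)'K'c$ |
| $\tau(t)$ | $\ell=2\Gamma'\Theta(t)'PX\beta$, $\ A=\Gamma'\Theta(t)'P\Theta(t)\Gamma$ |
| $g_j(t)$ | $\ell=0$, $\ A=\Gamma'A_j(t)\Gamma$ |

By independence of the $z_i$, we have $E[\xi\tilde\xi]=\alpha\tilde\alpha+u'\tilde u$ and
$$\begin{aligned}
\mathrm{Cov}(\xi,T)&=N^{-1}\Big\{u'\ell+\sum_i\lambda_{3i}u_iA_{ii}\Big\},\\
\mathrm{Cov}(\xi\tilde\xi,T)&=\alpha\,\mathrm{Cov}(\tilde\xi,T)+\tilde\alpha\,\mathrm{Cov}(\xi,T)
+N^{-1}\Big\{2u'A\tilde u+\sum_iu_i\tilde u_i(\lambda_{3i}\ell_i+\lambda_{4i}A_{ii})\Big\},\\
\mathrm{Cov}(T,\tilde T)&=N^{-2}\Big\{\ell'\tilde\ell+2\,\mathrm{tr}[A\tilde A]+\sum_i\lambda_{3i}(\ell_i\tilde A_{ii}+\tilde\ell_iA_{ii})+\sum_i\lambda_{4i}A_{ii}\tilde A_{ii}\Big\}.
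\end{aligned}\tag{3.6}$$

The term $\delta^2B$ corresponds to the first-order cost found by Kubokawa (2012). The term $2\delta C$ contains an interaction between the two constraints, which can dominate when there are many benchmarks.

**Corollary 3.1** *Assume (A1)–(A4) in Setting I, with $\eta(\psi)$ bounded away from zero.*

**[Scenario 1] Few regressors and benchmarks.** *Suppose that the entries of $\Lambda$ and $\kappa H$ are uniformly $O(N^{-1})$, and that $B$ is bounded away from zero. Then*
$$\Delta_r=\delta^2B+O(N^{-1-r}),$$
*which has exact order $N^{-2r}$ for $0\le r<1$. Hence $\Delta_r\to0$ if and only if $r>0$, and $N\Delta_r\to0$ if and only if $r>1/2$.*

**[Scenario 2] Non-vanishing interaction.** *Suppose that $|C|$ is bounded away from zero and $r>0$. Then*
$$\Delta_r=N^{-r}(\eta C/\nu)\{1+o(1)\},$$
*so $N\Delta_r\to0$ if and only if $r>1$.*

In Scenario 1, the sufficient conditions $r\ge1/2$ and $r=1$ given by Kubokawa (2012) for first- and second-order equivalence are thus replaced by exact ones. Section 4.2 gives an instance of Scenario 2.

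### 3.2 Second-order unbiased and consistent estimator of MSE

For $r=0$, estimator (3.28) of Kubokawa (2012) is second-order unbiased under normality. However, it contains the observed squared adjustment. When $\kappa=0$ this term equals $\delta^2w^2+o_p(1)$, so in general it remains random in the limit. Theorem 3.1 gives an estimator that is also consistent.

Work in Setting I with $p$ fixed. Let $\omega=(\psi',\beta')'$, and let $\lambda$ collect the unknown third and fourth cumulants. Put $M_0(\omega)=M+2\delta C+\delta^2B$, and let $M_1(\omega,\lambda)$ be the first line of (3.2).

Let $\tilde\beta(t)$ be the generalized least squares estimator based on $\Sigma(t)$. Let $V_\omega$ be the covariance matrix of $(S_1,\dots,S_q,\tilde\beta')'$, and let $b_\omega$ stack $b_1,\dots,b_q$ and $\sum_{j\ge1}\mathrm{Cov}(\tilde\beta_{(j)},S_j)$. Put
$$M_2(\omega,\lambda)=b_\omega'\nabla M_0(\omega)+\tfrac12\mathrm{tr}[V_\omega\nabla^2M_0(\omega)].$$
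With $\hat\omega$ and $\hat\lambda$ as in (A5), define
$$mse=M_0(\hat\omega)+M_1(\hat\omega,\hat\lambda)-M_2(\hat\omega,\hat\lambda).$$

**Theorem 3.2** *Assume (A1)–(A5) in Setting I. For every fixed $r\ge0$,*
$$E[mse]=MSE(\hat\mu^{CEB})+O(N^{-2}),\qquad E[\{mse-MSE(\hat\mu^{CEB})\}^2]=O(N^{-1}).$$

## 4 Examples in the Fay–Herriot Model

Let $y_i=\beta+v_i+\epsilon_i$ for $i=1,\dots,N$. The errors are independent and centered, with bounded moments of all orders, $\mathrm{Var}(v_i)=\psi$ and known $\mathrm{Var}(\epsilon_i)=d_i>0$. The parameters are fixed, with $\psi$ interior to $\Psi\subset(0,\infty)$. We take $\Omega=I$, $\mu=\theta_1$, the function (2.2), and the Prasad–Rao estimator projected onto $\Psi$.

### 4.1 One benchmark and equal variances

Let $d_i=d$ and $W=(1,\dots,1)'$. Suppose that the $v_i$ are identically distributed with fourth cumulant $k_v$, and the $\epsilon_i$ likewise with fourth cumulant $k_\epsilon$. Put $\sigma^2=\psi+d$ and $\gamma=d/\sigma^2$. Here $\hat\mu^M$ is the EBLUP for every $\kappa$.

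**Proposition 4.1** *In this model, for $r=0$,*
$$MSE(\hat\mu^{CEB})=\frac dN+2\Big(1-\frac1N\Big)\psi\big(1-\sqrt{1-\gamma}\big)
+\frac{\gamma\{2\gamma\sigma^4-3\gamma k_v+(4-3\gamma)k_\epsilon\}}{4N\sigma^2\sqrt{1-\gamma}}+O(N^{-2}).\tag{4.1}$$
*For $r\ge1$,*
$$\Delta_r=\frac{d\gamma}{4N^{2r}}-\frac{2d\gamma+\gamma k_\epsilon/\sigma^2}{N^{1+r}}+O(N^{-2-r}).\tag{4.2}$$

The normal case of (4.1) belongs to the setting of Ghosh, Kim and Kim (2004).

With normal sampling errors, (4.2) gives $\Delta_1=-7d\gamma/(4N^2)+O(N^{-3})$, and the leading term does not depend on the shape of the random effect distribution. The constrained predictor therefore improves on the EBLUP for large $N$. For $N=15$, $\psi=1$ and $d=0.5$, the leading term is about $-0.0013$. This agrees in sign and size with the reductions simulated for $r=1$ in pattern (a) of Table 1 of Kubokawa (2012), although the design there is somewhat different.

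Since $k_\epsilon\ge-2d^2$, the cost for $r>1$ is eventually negative, and of exact order $N^{-1-r}$, for all distributions allowed here.

### 4.2 Many benchmarks

Let $N$ be even, and let the sampling variances alternate between $d_1$ and $d_2\ne d_1$. Benchmark each consecutive pair to its direct total. Thus $\kappa=1$, $L=N/2$, and $W$ is block diagonal with blocks $(1,1)'$. Put $\gamma_i=d_i/(\psi+d_i)$.

Here $KX=0$, and the entries of $\Pi-\Sigma^{-1}$ are $O(N^{-1})$. Up to $O(N^{-1})$, (2.2) and (3.1) therefore give
$$B=\nu=\frac{\psi(2-\gamma_1-\gamma_2)}4,\qquad \eta=\frac{\psi(\gamma_1+\gamma_2)}4,\qquad C=\frac{\psi(\gamma_1-\gamma_2)}4.$$
Scenario 2 applies. At $r=1/2$, for example, the cost has order $N^{-1/2}$ rather than $N^{-1}$.

At $r=0$, the inequality $\delta\le\eta/(2\nu)$ and Theorem 3.1 give
$$\Delta_0\le\delta\psi(5\gamma_1-3\gamma_2)/8+O(N^{-1}).$$
If $5\gamma_1<3\gamma_2$, adding the full variance constraint to the mean constraints lowers the MSE of the first area at first order.

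## 5 Concluding Remarks

Under (A1)–(A4), we have obtained the second-order MSE of the constrained EBLUP for every $r\ge0$, including the open case $r=0$. The order of the cost depends on the interaction between the mean and variance constraints, and the cost can have either sign. The results do not cover variance components on the boundary, a vanishing dispersion $\nu$, or mean targets outside (C1). We have not tried to minimize the moment conditions.

## A Appendix

### A.1 Assumptions and lemmas

The quantities $q$, $\Psi$ and $r$ are fixed. Everything else may depend on $N$, and "bounded" means uniformly in $N$.

**Setting I.** The norm of a matrix is the largest of its absolute row sums and absolute column sums. The norm of a vector is its $\ell_1$ norm. The entries of $X\beta$ are bounded. Matrix conditions of this kind are familiar from spatial econometrics; see Kelejian and Prucha (2001).

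**Setting II.** The vector $z$ is normal, and the norms are spectral and Euclidean. Also, $\|X\beta\|=O(N^{1/2})$ and $c'KX\beta=O(1)$.

In either setting we assume the following, where $|\cdot|$ is the Euclidean norm in fixed dimension.

**(A1)** The dimension of $z$ is $O(N)$, and $\max_iE|z_i|^m$ is bounded for every $m$.

**(A2)** The norms of $c,\Gamma_v,\Gamma_\epsilon,\Omega,\Omega^{-1}$ and $H$ are bounded. The functions $R,\Sigma,\Sigma^{-1},\Pi,A_j,f_j,\eta$ are five times continuously differentiable on $\Psi$. They and these derivatives are bounded in norm on $\Psi$.

**(A3)** The dispersion $\nu$, and the distance from $\psi$ to the boundary of $\Psi$, are bounded away from zero.

**(A4)** For a fixed $c_0>0$, the function $\bar g(t)=Eg(t)$ satisfies $|\bar g(t)-\bar g(\psi)|\ge c_0|t-\psi|$ on $\Psi$.

Theorem 3.2 alone uses the next condition.

**(A5)**

(i) The dimension $p$ is fixed, $X$ has bounded entries, and $N(X'\Sigma(t)^{-1}X)^{-1}$ is bounded on $\Psi$. The vector $\beta$ lies in a fixed compact box $\mathcal B$, bounded away from its boundary. The estimator $\hat\omega$ consists of $\hat\psi$ and the projection of $\tilde\beta(\hat\psi)$ onto $\mathcal B$.

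(ii) The matrices $\Gamma_v,\Gamma_\epsilon$ are known functions of $\psi$, bounded in norm together with five derivatives. As functions of the true parameter, $1/\nu$ and $J^{-1}$ are bounded on $\Psi\times\mathcal B$.

(iii) Each $\lambda_{3i}$ and $\lambda_{4i}$ is either known or a specified component of a vector $\lambda$ of fixed dimension. The estimator $\hat\lambda$ satisfies $E\hat\lambda-\lambda=O(N^{-1})$ and $E|\hat\lambda-\lambda|^m=O(N^{-m/2})$ for every $m$.

Part (iii) is vacuous when the errors are known to be normal.

If $\Sigma$ is affine in $t$ and $f_j=0$, then $\bar g(t)=\mathcal I(t)(\psi-t)$, where $\mathcal I_{jk}(t)=N^{-1}\mathrm{tr}[A_j(t)\Sigma_{(k)}]$. So (A4) holds whenever $\mathcal I(t)^{-1}$ is bounded.

As an illustration, take the Fay–Herriot model with covariates, $\Psi\subset(0,\infty)$, the function (2.2), and the REML, Prasad–Rao or Fay–Herriot equation. Let $\Omega$ be diagonal, and let its entries and the $d_i$ be bounded above and away from zero. If $(p+L)/N$ stays bounded away from one from below, then (A4) holds, and $\nu\ge N^{-1}\psi^2\mathrm{tr}[P\Pi]$ is at least a constant times $(N-p-L)/N$. The matrix bounds of Setting II hold for arbitrary $X$ and $W$. Those of Setting I hold, for example, in the following case.

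- $W$ consists of any number of disjoint groups, with weights bounded above and away from zero.
- $X$ is block diagonal with bounded entries. Each block $X_a$ has $n_a$ rows and boundedly many columns, and $X_a'X_a/n_a$ is uniformly positive definite.

Write $Y=O_*(a_N)$ if $E|Y/a_N|^m$ is bounded for every $m$. These orders multiply, by Hölder's inequality. Call an event *negligible* if its probability is $O(N^{-m})$ for every $m$. The indicator of such an event times an $O_*(N^a)$ variable is $O_*(N^{-m})$ for every $m$.

A *linear form* is a variable $\xi$ as in (3.5) with $\alpha$ and $\|u\|$ bounded. An *averaged form* is a variable $T$ as in (3.5) with $ET$ and $\|A\|$ bounded, and with $\max_i|\ell_i|=O(1)$ in Setting I or $\|\ell\|=O(N^{1/2})$ in Setting II. We write $T^\circ=T-ET$.

By (A2) and the table in Section 3.1, $e(t)$ and $w(t)$ are linear forms, and $\tau(t)$ and $g_j(t)$ are averaged forms. The same holds for their derivatives up to order five, uniformly in $t$. By (A3) and (A4), $J^{-1}$ is bounded. Hence each $S_j$ is a centered averaged form, with $\ell=0$ for $j\ge1$.

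**Lemma A.1** *Assume (A1) and (A2). Let $\xi,\tilde\xi$ be linear forms, and let $T,T_1,T_2,T_3$ be centered averaged forms.*

*(i) We have $\xi=O_*(1)$ and $T=O_*(N^{-1/2})$. The corresponding bounds hold for the suprema over $\Psi$ of the absolute values of $e,w,\tau^\circ,g_j^\circ$ and of their derivatives up to order four.*

*(ii) In both settings,*
$$E[\xi\tilde\xi T_1T_2]=E[\xi\tilde\xi]E[T_1T_2]+\mathrm{Cov}(\xi,T_1)\mathrm{Cov}(\tilde\xi,T_2)+\mathrm{Cov}(\xi,T_2)\mathrm{Cov}(\tilde\xi,T_1)+O(\rho_N).$$

*(iii) In both settings, $E[\xi\tilde\xi T_1T_2T_3]$ and $N^{-1}E[\xi\tilde\xi T]$ are $O(\rho_N)$.*

*(iv) In Setting I, $\mathrm{Cov}(\xi,T)$ and $\mathrm{Cov}(\xi\tilde\xi,T)$ are $O(N^{-1})$. In Setting II, $\mathrm{Cov}(\xi,T)=0$ if $T$ has $\ell=0$.*

**Proof.** Consider a joint cumulant of $m$ linear forms and $n$ averaged forms, where $m+n\ge2$. We claim that it is
$$\begin{cases}
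O(N^{1-n})&\text{if }m=0,\\
O(N^{-n})&\text{if }m\ge1,\text{ in Setting I},\\
O(N^{1-n-m/2})&\text{if }m=1,2,\text{ in Setting II},
\end{cases}\tag{A.1}$$
and that it vanishes for $m>2$ in Setting II.

Constants do not affect this cumulant. Expand it multilinearly, so that each argument is a monomial $z_i$ or $z_iz_{i'}$, and take out the factor $N^{-n}$. By the formula of Leonov and Shiryaev (1959), a joint cumulant of products is a sum over those partitions of the individual factors that connect all the products. Each partition contributes the product of the joint cumulants of its blocks. By independence, a block contributes zero unless its indices coincide, and by (A1) its contribution is bounded.

Fix a partition. Form a graph with one vertex, carrying one summation index, for each block. A quadratic monomial gives an edge, possibly a loop, weighted by an entry of its matrix $A$. A linear monomial gives a vertex weight $u_i$ or $\ell_i$. The graph is connected.

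In Setting I, choose a spanning tree. If $m\ge1$, root it at a vertex carrying a weight $u_i$, and keep that weight. Bound all other vertex weights, and all edges outside the tree, by constants. Now sum absolute values from the leaves towards the root. Each tree edge costs at most the norm of its matrix. The last sum is $O(\|u\|)$ if $m\ge1$, and $O(N)$ if $m=0$.

In Setting II, only blocks of size two contribute, each with cumulant one. The graph is then a cycle or a path. A cycle gives the trace of a product of bounded matrices, which is $O(N)$. A path gives a bilinear form in its two end vectors, with a bounded matrix between them. Of these two vectors, $m$ have norm $O(1)$ and the rest have norm $O(N^{1/2})$. This proves the claim.

A moment is a sum, over partitions, of products of cumulants. So (A.1) gives the first assertion of (i). For $m>q$, Sobolev's inequality on a box (Adams and Fournier, 2003) states that
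$$\sup_\Psi|f|^m\le\mathrm{const}\int_\Psi(|f|^m+|\nabla f|^m)\,dt.$$
Taking expectations gives the assertion about suprema.

The error in (ii) is exactly
$$\mathrm{cum}(\xi,\tilde\xi,T_1,T_2)+\alpha\,\mathrm{cum}(\tilde\xi,T_1,T_2)+\tilde\alpha\,\mathrm{cum}(\xi,T_1,T_2),$$
which is $O(\rho_N)$ by (A.1). Part (iv) follows from (A.1) and (3.6).

In Setting II, (iii) follows from (i). In Setting I, a cumulant containing $n$ centered averaged forms is $O(N^{-\lceil n/2\rceil})$ by (A.1). Every product of cumulants containing three such forms in total is therefore $O(N^{-2})$. The remaining bound in (iii) follows from (iv). ■

**Lemma A.2** *Assume (A1)–(A4). Then*
$$\hat\zeta-\zeta=S+U+\tilde U+O_*(N^{-2}),\qquad EU_j=b_j.$$
*Each $U_j$ is a constant of order $O(N^{-1})$ plus a linear combination of products $TS_k$ with $k\ge1$. Each $\tilde U_j$ is a linear combination of terms $T_1T_2T_3$ and $N^{-1}T$. The $T$'s are centered averaged forms, and the combinations have boundedly many terms with bounded coefficients.*

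**Proof.** Let $Y=\sup_\Psi(|g^\circ|+|\partial g^\circ/\partial t'|)$, which is $O_*(N^{-1/2})$ by Lemma A.1(i). Since $\bar g(\psi)=O(N^{-1})$, condition (A4) gives
$$c_0|t-\psi|\le|g(t)|+Y+O(N^{-1}),\qquad t\in\Psi.\tag{A.2}$$
Let $t^*$ minimize $|g|$ on $\Psi$. Then $|g(t^*)|\le|g(\psi)|\le Y+O(N^{-1})$.

Suppose that $N$ is large and $Y$ is below a sufficiently small constant. By (A.2), $t^*$ is close to $\psi$. It is therefore interior, and the Jacobian of $g$ at $t^*$ is close to $-J$ and nonsingular. The gradient of $|g|^2$ vanishes at $t^*$, so $g(t^*)=0$. Thus $g(\hat\psi)=0$ outside a negligible event. By (A.2) and the boundedness of $\Psi$, we get $h:=\hat\psi-\psi=O_*(N^{-1/2})$.

In the rest of this proof, sums run over $1,\dots,q$. Put $S_\psi=(S_1,\dots,S_q)'$. Taylor's formula for $g(\hat\psi)$, with Lemma A.1(i), gives
$$h=S_\psi+J^{-1}\Big\{Eg+\sum g^\circ_{(j)}h_j+\frac12\sum g_{(jk)}h_jh_k+\frac16\sum(Eg_{(jkl)})h_jh_kh_l\Big\}+O_*(N^{-2}).$$
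The expression in braces is $O_*(N^{-1})$, so $h=S_\psi+O_*(N^{-1})$. Substituting this on the right gives $h=S_\psi+U_\psi+O_*(N^{-3/2})$, where
$$U_\psi=J^{-1}\Big\{Eg+\sum g^\circ_{(j)}S_j+\frac12\sum(Eg_{(jk)})S_jS_k\Big\}.$$
A second substitution gives $h=S_\psi+U_\psi+\tilde U_\psi+O_*(N^{-2})$, where
$$\tilde U_\psi=J^{-1}\Big\{\sum g^\circ_{(j)}U_j+\sum(Eg_{(jk)})S_jU_k+\frac12\sum g^\circ_{(jk)}S_jS_k+\frac16\sum(Eg_{(jkl)})S_jS_kS_l\Big\}.$$

Insert this into the cubic Taylor expansion of $\tau(\hat\psi)$. We obtain $\tau(\hat\psi)-\nu=S_0+U_0+\tilde U_0+O_*(N^{-2})$, with
$$U_0=\sum(E\tau_{(j)})U_j+\sum\tau^\circ_{(j)}S_j+\frac12\sum(E\tau_{(jk)})S_jS_k.$$
Here $\tilde U_0$ is $\sum(E\tau_{(j)})\tilde U_j$ plus the braces in $\tilde U_\psi$ with $\tau$ in place of $g$. All these terms have the stated structure, and $EU_j=b_j$ by the definition of $b_j$. ■

### A.2 Approximation of MSE

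**Proof of Theorem 3.1.** Let $\Phi(x,t)$ be either of the functions
$$e(t)^2,\qquad N^r\{F(x,t)^2-e(t)^2\}.$$
The second equals $2(N^r\delta)ew+(N^r\delta)\delta w^2$, evaluated at $(x,t)$. On the box $\mathcal Z=[\nu/2,3\nu/2]\times\Psi$, the function
$$N^r\delta(x,t)=\frac{\eta(t)}{x[1+\{1+N^{-r}\eta(t)/x\}^{1/2}]}$$
is bounded together with its derivatives up to order four. In both cases, therefore, $\Phi$ and these derivatives are sums of boundedly many products of two linear forms. By Lemma A.1(i), their suprema over $\mathcal Z$ are $O_*(1)$.

The event $\hat\zeta\notin\mathcal Z$ is negligible, by Lemma A.2 and (A3). On this event $\delta(\hat\zeta)$ may be arbitrarily large. However, the Cauchy–Schwarz inequality gives $w(t)^2\le(c'\Omega^{-1}c)N\tau(t)$, while $\delta(x,t)^2\le\eta(t)/x$. Hence, for every sample,
$$\{\delta(\hat\zeta)w(\hat\psi)\}^2\le N(c'\Omega^{-1}c)\,\eta(\hat\psi)=O(N).\tag{A.3}$$
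It follows that $\Phi(\hat\zeta)=O_*(N^{1+r})$, so the event contributes $O(N^{-m})$ to its expectation for every $m$. The same holds for the cubic Taylor polynomial of $\Phi$ about $\zeta$.

On the complementary event, the Taylor remainder is $O_*(N^{-2})$. By Lemma A.2, with sums now running over $0,\dots,q$,
$$\begin{aligned}
E\Phi(\hat\zeta)={}&E\Phi+\sum E[\Phi_{(j)}(S_j+U_j+\tilde U_j)]+\frac12\sum E[\Phi_{(jk)}(S_jS_k+2S_jU_k)]\\
&+\frac16\sum E[\Phi_{(jkl)}S_jS_kS_l]+O(N^{-2}).
\end{aligned}$$
The terms containing $\tilde U_j$, $S_jU_k$ or $S_jS_kS_l$ are $O(\rho_N)$ by Lemma A.1(iii).

Apply Lemma A.1(ii) to the terms containing $U_j$ or $S_jS_k$. By Lemma A.1(iv), the products of covariances are $O(N^{-2})$ in Setting I. In Setting II they vanish whenever one of the two averaged forms is $S_k$ with $k\ge1$. So they need to be kept only for $S_0^2$.

Put $\langle\xi\tilde\xi\rangle=\mathrm{Cov}(\xi,S_0)\mathrm{Cov}(\tilde\xi,S_0)$, and extend this linearly to sums of such products. We have shown that
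$$E\Phi(\hat\zeta)=E\Phi+\sum\{b_jE\Phi_{(j)}+\mathrm{Cov}(\Phi_{(j)},S_j)\}+\frac12\sum V_{jk}E\Phi_{(jk)}+\langle\Phi_{(00)}\rangle+O(\rho_N).\tag{A.4}$$

The explicit terms after $E\Phi$ are linear in $\Phi$. They equal $\mathcal D(e)$ for $e^2$ and $\mathcal D(F)$ for $F^2$. The second choice of $\Phi$, after division by $N^r$, therefore gives (3.4). The first choice gives $MSE(\hat\mu^M)=M+\mathcal D(e)+O(\rho_N)$, and adding the two proves (3.3).

In Setting I, the quantities $b_j$, $V_{jk}$ and $\mathrm{Cov}(\Phi_{(j)},S_j)$ are $O(N^{-1})$, and $\langle\Phi_{(00)}\rangle=O(N^{-2})$. This holds for both choices of $\Phi$, which proves the last assertions. ■

**Proof of Corollary 3.1.** By Theorem 3.1,
$$\Delta_r=2\delta C+\delta^2B+O(N^{-1-r}).$$
Here $B$ and $C$ are bounded, and $\delta$ has exact order $N^{-r}$.

In Scenario 1, the two terms of $C$ in (3.1) are bilinear forms with matrices $\Lambda$ and $\kappa H$, evaluated at vectors of bounded $\ell_1$ norm. Hence $C=O(N^{-1})$, and the assertions follow.

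In Scenario 2, use $2\delta=N^{-r}\eta/\nu+O(N^{-2r})$. ■

**Proof of Proposition 4.1.** Let $s^2$ be the sample variance of the $y_i$, and let $s_{yv}$ be the sample covariance of the $y_i$ and $v_i$, both with divisor $N-1$. They are averaged forms in Setting I, with means $\sigma^2$ and $\psi$. By (3.6), up to $O(N^{-2})$,
$$\mathrm{Var}(s^2)=\frac{2\sigma^4+k_v+k_\epsilon}N,\qquad \mathrm{Cov}(s^2,s_{yv})=\frac{2\psi\sigma^2+k_v}N.$$

Put $a=N^{-r}$. Outside a negligible event we have $\hat\psi=s^2-d$, and the predictor for area $i$ is $\bar y+\varphi_a(\hat\psi)(y_i-\bar y)$, where
$$\varphi_a(t)=\{t(t+ad)\}^{1/2}/(t+d).$$
The EBLUP corresponds to $\varphi_0$. By exchangeability and (A.3), up to $O(N^{-m})$ for every $m$,
$$MSE=\frac dN+\Big(1-\frac1N\Big)E\big[\varphi_a(\hat\psi)^2(\hat\psi+d)-2\varphi_a(\hat\psi)s_{yv}+\psi\big].$$
By Taylor's formula and Lemma A.1, the expectation equals
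$$\varphi_a^2\sigma^2-2\varphi_a\psi+\psi+\Big[\tfrac12\{(t+d)\varphi_a^2\}''-\psi\varphi_a''\Big]\mathrm{Var}(s^2)-2\varphi_a'\,\mathrm{Cov}(s^2,s_{yv})+O(N^{-2}),\tag{A.5}$$
with all functions evaluated at $t=\psi$. Since $(\varphi_a-\varphi_0)/a$ is bounded on $\Psi$ together with its derivatives, the same argument applied to the difference from the EBLUP has remainder $O(aN^{-2})$.

For $a=1$ we have $(t+d)\varphi_1^2=t$, and at $t=\psi$,
$$\varphi_1=\sqrt{1-\gamma},\qquad \varphi_1'=\frac{\gamma}{2\sigma^2\varphi_1},\qquad \varphi_1''=-\frac{\gamma(4-3\gamma)}{4\sigma^4\varphi_1^3}.$$
Substitution into (A.5) gives (4.1).

For $a\le N^{-1}$, use
$$\varphi_a-\varphi_0=\frac{ad}{2(t+d)}+O(a^2),\qquad (t+d)(\varphi_a^2-\varphi_0^2)=\frac{adt}{t+d},$$
where the first relation may be differentiated in $t$. The difference between (A.5) at $a$ and at $0$ is
$$\frac{a^2d\gamma}4+\frac{ad}{\sigma^4}\{\mathrm{Cov}(s^2,s_{yv})-\mathrm{Var}(s^2)\}+O(aN^{-2}).$$
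The braces equal $-(2d\sigma^2+k_\epsilon)/N+O(N^{-2})$. The factor $1-1/N$ changes the result by $O(aN^{-2})$, and (4.2) follows. ■

### A.3 Estimation of MSE

**Proof of Theorem 3.2.** By (A5)(i), the components of $\tilde\beta(t)$ and of its derivatives are averaged forms with $A=0$. Also, $E\tilde\beta(t)=\beta$ for every $t$. Expand $\tilde\beta(\hat\psi)$ as $\tau(\hat\psi)$ was expanded in Lemma A.2. The linear term is $\tilde\beta-\beta$, and the second-order term is $\sum_{j\ge1}\tilde\beta_{(j)}S_j$. The projection onto $\mathcal B$ acts only on a negligible event.

Lemma A.1 now gives $\hat\omega-\omega=O_*(N^{-1/2})$ and
$$E(\hat\omega-\omega)=b_\omega+O(N^{-2}),\qquad E[(\hat\omega-\omega)(\hat\omega-\omega)']=V_\omega+O(N^{-2}).$$
It also shows that all third-order product moments of $\hat\omega-\omega$ are $O(N^{-2})$. By (3.1), (A2) and (A5), the function $M_0$ has four bounded derivatives on $\Psi\times\mathcal B$. Therefore
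$$EM_0(\hat\omega)=M_0+M_2+O(N^{-2}),\qquad M_0(\hat\omega)-M_0=O_*(N^{-1/2}).\tag{A.6}$$

Put $\Xi=N(M_1-M_2)$. By (3.6), $\Xi$ is affine in $\lambda$. Differentiation in $\omega$ preserves the norm bounds on the coefficients in (3.5). Thus the coefficients of this affine function are bounded, together with their first two derivatives in $\omega$.

It follows that $\Xi(\hat\omega,\hat\lambda)-\Xi(\omega,\lambda)$ is a linear function of $(\hat\omega-\omega,\hat\lambda-\lambda)$ with bounded coefficients, plus $O_*(N^{-1})$. Its expectation is $O(N^{-1})$ by (A5)(iii). Combining this with (A.6), we obtain
$$E[mse]=M_0+M_1+O(N^{-2}),\qquad mse-(M_0+M_1)=O_*(N^{-1/2}).$$
Theorem 3.1 gives $M_0+M_1=MSE(\hat\mu^{CEB})+O(N^{-2})$, which completes the proof. ■
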